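\documentclass[a4paper,11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\mle}{{\hat\theta}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{{\rm E}}
\newcommand{\RR}{{\mathbb R}}
\newcommand{\edr}{\mathrm{e}}
\DeclareMathOperator{\sign}{sign}

\title{\bf Tail symmetry of median bias corrected confidence curves by a midpoint argument}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent Evaluating the log-likelihood ratio at the median of the maximum likelihood estimator gives a confidence curve with nearly equal tailed intervals. De Blasi and Schweder proved that, in continuous one-parameter exponential families, this curve reproduces the exact confidence distribution with error $O_p(n^{-3/2})$. We give a short proof of their theorem. An interval in the sample space is described by its midpoint and half-width. The condition that its endpoints have equal likelihood ratio and the condition that its tails have equal probability then reduce to the same linear equation for the midpoint, with no term of order $n^{-1}$. Neither a series for one endpoint in terms of the other nor a Cornish--Fisher expansion is needed. The argument also covers the normal transformation family, where it shows that the rate is attained.
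\end{abstract}

\section{Introduction}\label{section:1}

A confidence interval may have exactly its stated coverage and still miss the parameter more often on one side than on the other. When intervals are reported at all levels at once, as the level sets of a \emph{confidence curve} \citep{Bir61}, this imbalance prevents the curve from being read as a \emph{confidence distribution} in the sense of \citet{Cox58}. Consider a normal sample. For the mean, the intervals cut out by the log-likelihood ratio are equal tailed by symmetry. For the variance they are not: as the level decreases they shrink to the maximum likelihood estimator, which falls below the true value more than half of the time. General accounts of confidence curves and distributions are given by \citet{Xie13} and \citet{Sch16}.

\citet{Sch07} proposed to remove the imbalance by evaluating the log-likelihood ratio at the median of the estimator. The main theorem of \citet[Theorem 2]{DS18} states that, in continuous one-parameter exponential families, the corrected curve is tail-symmetric to the third order. They pair the observed estimate with two other points, one with the same corrected likelihood ratio and one with the same probability in the opposite tail. The first is expanded through a lemma on the inversion of convex functions, the second through Cornish--Fisher and Edgeworth expansions, and the two series are matched up to order $n^{-1}$. We know of no other proof in the literature. In related work, \citet{Ken17} obtain third-order median unbiased estimators by adjusting the score, and \citet{BH26} study when the uncorrected likelihood ratio gives exactly equal tails.

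In this paper we prove the theorem without solving for one endpoint in terms of the other. On the scale of the standardized estimator, write an interval as $[m-h,m+h]$, and let $\rho$ be the skewness of the canonical statistic of one observation. Up to errors of order $n^{-3/2}$, equality of the corrected likelihood ratios at the endpoints and equality of the tails both say that
\begin{equation}\label{eq:idea}
  m=\frac{\rho}{6\sqrt n}\,(h^2-1).
\end{equation}
For the likelihood ratios this comes from averaging a cubic polynomial over the interval, and for the tails from a central difference.

The reduction to two points of equal likelihood ratio is taken from De Blasi and Schweder. Gaining an order of accuracy from the parity of Edgeworth polynomials is a standard device for two-sided problems, see \citet{Hal88} and \citet{BNH88}. The case $h=0$ of \eqref{eq:idea} is the classical approximation to the median of a sum, see \citet{Hal80}. Our contribution is the observation that, in terms of $m$ and $h$, these facts give the theorem with almost no calculation.

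Section \ref{section:2} contains the definitions and two exact identities. Section \ref{section:3} applies them to the normal transformation family, and can be skipped by a reader interested only in the main theorem. That theorem is stated in Section \ref{section:4}, and some remarks follow in Section \ref{section:5}. Its proof, with the one lemma it uses, is in the Appendix.

\section{Likelihood-based confidence curves}\label{section:2}

Consider a sample of size $n$ from a model with a real parameter $\theta$, log-likelihood $\ell$, maximum likelihood estimator $\mle$ and log-likelihood ratio $w(\theta)=2\{\ell(\mle)-\ell(\theta)\}$. As in \citet{DS18}, the distribution function $G(\,\cdot\,;\theta)$ of $\mle$ is absolutely continuous, and its median $b(\theta)$ is increasing in $\theta$. The exact confidence distribution is
\begin{equation}\label{eq:C}
  C(\theta)=1-G(\mle;\theta).
\end{equation}
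Put $w^*(\theta)=w(b(\theta))$ and let $F^*(\,\cdot\,;\theta)$ be its distribution function under $\theta$. The corrected confidence curve $cc^*(\theta)=F^*(w^*(\theta);\theta)$ has its minimum at $b^{-1}(\mle)$, and unfolding it about that point gives
\begin{equation}\label{eq:H}
  H^*(\theta)=\tfrac12\big\{1-\sign\big(\mle-b(\theta)\big)\,cc^*(\theta)\big\}.
\end{equation}
Third-order tail symmetry means that $H^*(\theta)-C(\theta)=O_p(n^{-3/2})$ in the normal deviation range. We write $\Phi$ and $\varphi$ for the standard normal distribution function and density.

Fix $\theta$ and standardize $\mle$ by an increasing map, which takes $\mle$ to $U$ and $b(\theta)$ to $\beta$. Let $K$ be the distribution function of $U$ under $\theta$. The probability to the left of an interval $[m-h,m+h]$ minus the probability to its right is
\begin{equation}\label{eq:D}
  D(m,h)=K(m-h)+K(m+h)-1.
\end{equation}
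Both models below have the following property.
\begin{itemize}
\item[(A)] $w^*(\theta)=W(U)$, where $W$ is smooth and strictly convex on an open interval, is $+\infty$ outside it, and has its minimum at $\beta$. As $n\to\infty$, $W(v)\to v^2$ uniformly on bounded sets.
\end{itemize}

Suppose that the observed value $u$ of $U$ satisfies $|u|\le L$, with $L$ fixed. For $n$ large, uniformly in $u$, (A) gives $W(u)<W(\pm(L+1))$. Therefore
\[
  \{v:W(v)\le W(u)\}=[m-h,m+h]
\]
for some $m$ and $h\ge0$ with $|m|+h\le L+1$. By strict convexity $u=m\pm h$, the sign being that of $u-\beta$. Thus $C(\theta)=1-K(m\pm h)$ and $H^*(\theta)=\frac12[1\mp\{K(m+h)-K(m-h)\}]$, and with either sign
\begin{equation}\label{eq:first}
  H^*(\theta)-C(\theta)=\tfrac12D(m,h).
\end{equation}
Since $W(m-h)=W(m+h)$, the derivative of $W$ averages to zero over the interval:
\begin{equation}\label{eq:second}
  \frac12\int_{-1}^1W'(m+hs)\,ds=0.
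\end{equation}
This is also true for $h=0$, because then $m=\beta$. In each model we read $m$ off \eqref{eq:second} and insert it in \eqref{eq:first}. For this we need only that the averages of $v$, $v^2$ and $v^3$ over the interval are
\begin{equation}\label{eq:averages}
  m,\qquad m^2+h^2/3,\qquad m(m^2+h^2).
\end{equation}

\section{Normal transformation family}\label{section:3}

In the family of \citet{Efr82,Efr87}, an increasing transformation takes $\theta$ to $\xi$, and a sufficient estimator of $\theta$ to $\hat\xi$, in such a way that
\begin{equation}\label{eq:NT}
  \hat\xi=\xi+(1+a\xi)(Z-z_0),\qquad Z\sim N(0,1),\quad 1+a\xi>0.
\end{equation}
\citet[Theorem 1]{DS18} prove third-order tail symmetry for this model under moment conditions. From those conditions they obtain $a,z_0=O(n^{-1/2})$ by citing \citet{Efr87}, and they identify the normal deviation range with $Z=O_p(1)$. We state the result directly in terms of $a$, $z_0$ and $Z$.

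With probability $\Phi(-(1-az_0)/|a|)$, the estimate $\hat\xi$ falls outside the parameter space. On that event we keep the affine formula for the maximum likelihood estimator found below, as they do, and we set $w^*=\infty$. Any other value of $w^*$ there changes $F^*$ by at most this probability, which is smaller than every power of $|a|$ as $a\to0$.

\begin{theorem}\label{theorem:1}
In model \eqref{eq:NT}, suppose that $a=O(n^{-1/2})$ and $z_0=O(1)$. Then, uniformly in $\theta$ and for $Z$ in bounded sets,
\begin{equation}\label{eq:thm1}
  H^*(\theta)-C(\theta)=\tfrac13a^3Z^2\varphi(Z)+O(a^4).
\end{equation}
In particular, $H^*(\theta)=C(\theta)+O_p(n^{-3/2})$.
\end{theorem}

\begin{proof}
Both $C$ and $H^*$ are invariant under increasing reparametrization, so we work with $\xi$. If $a=0$, the model is a normal location model and $H^*=C$. Otherwise put $k=1-az_0$ and $U=Z/k$, so that $1+a\hat\xi=k(1+a\xi)(1+aU)$. Up to a term depending only on the data, the log-likelihood at $\xi'$ is
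\[
  \log S-\frac{(S-k)^2}{2a^2},\qquad S=\frac{1+a\hat\xi}{1+a\xi'}.
\]
It is largest at $S=q$, the positive root of $q(q-k)=a^2$. Both $k$ and $q$ are $1+O(a)$. The maximum likelihood estimator $\hat\xi^c$ is thus given by $1+a\hat\xi^c=(1+a\hat\xi)/q$. It is increasing in $U$, and its median corresponds to $U=\beta=0$. When $\xi'$ is this median, $S=q(1+aU)$, whence
\[
  W(v)=q^2v^2+2\{av-\log(1+av)\}.
\]
Property (A) holds, and $\frac12W'(v)=(q^2+a^2)v-a^3v^2+O(a^4)$ on bounded sets. By \eqref{eq:second} and \eqref{eq:averages},
\[
  (q^2+a^2)\,m=a^3(m^2+h^2/3)+O(a^4).
\]
Hence $m=a^3h^2/3+O(a^4)$ and $h=|U-m|=|Z|+O(a)$. Finally $K(v)=\Phi(kv)$, so that
\[
  D(m,h)=\Phi(kh+km)-\Phi(kh-km)=2km\,\varphi(kh)+O(|m|^3),
\]
and \eqref{eq:first} gives \eqref{eq:thm1}.
\end{proof}

From a numerical example, De Blasi and Schweder suggested that the rate in this family might be better than $n^{-3/2}$. By \eqref{eq:thm1} it is not, when $a$ is of exact order $n^{-1/2}$. The constant is small, however: the leading term never exceeds $0.1\,|a|^3$ in absolute value.

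\section{Exponential family}\label{section:4}

\textit{4.1 Tail symmetry.}\quad
Let $X_1,\dots,X_n$ be independent with density $\exp\{\eta t(x)-\psi(\eta)-d(x)\}$. The family is regular, that is, the natural parameter space is open, and it is continuous in the sense of Section \ref{section:2}. The mean value parameter $\theta=\psi'(\eta)$ ranges over an open interval $\Theta$. Its maximum likelihood estimator is $\mle=n^{-1}\sum_it(X_i)$, which lies in $\Theta$ with probability one and has standard error $\sigma_\theta=\{\psi''(\eta)/n\}^{1/2}$. Write $\eta(\cdot)$ for the inverse of $\psi'$, a smooth and strictly increasing function on $\Theta$. The derivative of $y\eta(y)-\psi(\eta(y))$ is $\eta(y)$, and therefore
\begin{equation}\label{eq:w}
  w(\theta)=2n\int_\theta^{\mle}\{\eta(y)-\eta(\theta)\}\,dy.
\end{equation}

\begin{theorem}[\citealp{DS18}]\label{theorem:2}
In a regular continuous one-parameter exponential family, for every $\theta\in\Theta$ and $L>0$ there is a constant $M$ such that
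\begin{equation}\label{eq:thm2}
  |H^*(\theta)-C(\theta)|\le Mn^{-3/2}\qquad\text{whenever }|\mle-\theta|\le L\sigma_\theta.
\end{equation}
In particular, $H^*(\theta)=C(\theta)+O_p(n^{-3/2})$ for $(\theta-\mle)/\sigma_\theta=O_p(1)$.
\end{theorem}

The proof, given in the Appendix, runs as follows. Take $U=(\mle-\theta)/\sigma_\theta$ and $\eps=n^{-1/2}$, and neglect terms of order $\eps^3$. By Lemma \ref{lemma:1}, $D(m,h)$ equals $2\varphi(h)\{m-\rho\eps(h^2-1)/6\}$ when $m=O(\eps)$. At $h=0$ this locates the median, $\beta=-\rho\eps/6$. Identity \eqref{eq:second} gives $m=\beta+\rho\eps h^2/6$, and so $D(m,h)$ vanishes. We also show in the Appendix that one constant $M$ serves for all $\theta$ in a compact subset of $\Theta$.

By \eqref{eq:w}, identity \eqref{eq:second} says that two values of $\mle$ have the same $w^*(\theta)$ exactly when $\eta(b(\theta))$ is the average of $\eta(\cdot)$ between them. In the model $N(0,\theta)$, for example, $\eta(y)=-1/(2y)$, so $b(\theta)$ is the logarithmic mean of the two values. The same identity with the roles of the mean and canonical parameters exchanged is familiar in information geometry, see \citet[Appendix E.3]{Bre21}.

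\medskip

\noindent\textit{4.2 Comparison with other approaches.}\quad
The two points that De Blasi and Schweder pair with the observed value $u$ are each shown, by a separate inversion, to equal
\[
  -u+\tfrac13\rho\eps(u^2-1)-\tfrac19\rho^2\eps^2(u^3-u)+O(\eps^3).
\]
This series is what one gets for the other endpoint $2m-u$ by putting $h=|u-m|$ in \eqref{eq:idea} and solving for $m$. Its $\eps^2$ term is produced entirely by the change of variable from $h$ to $u$. Keeping $h$ as the variable removes that term, and with it the inversion lemma, the Cornish--Fisher expansion and the expansion of $\Phi^{-1}$.

Another possible starting point is the modified directed likelihood $r^*$ of \citet{Bar86}, which is standard normal to the third order and, to that order, a location and scale adjustment of the directed likelihood $r$, see \citet{Tan22}. One would have to import that theory and then still compare $r(b(\theta))$ with $r^*(\theta)$ to the third order, one order beyond \citet[Theorem 3]{DS18}. The present proof uses no saddlepoint or likelihood asymptotics. Its only probabilistic input is Lemma \ref{lemma:1}, a statement about arbitrary sums of independent and identically distributed variables.

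\section{Discussion}\label{section:5}

The fact that $\beta$ is the median is used once in the proof of Theorem \ref{theorem:2}, to evaluate it. If $b(\theta)$ is replaced throughout \eqref{eq:H} by $\theta+\beta\sigma_\theta$, for any nonrandom $\beta=O(\eps)$, the same steps give
\[
  H^*(\theta)-C(\theta)=\varphi(h)\,(\beta+\rho\eps/6)+O(\eps^3).
\]
The second factor does not depend on $h$. This explains why a correction designed to balance the interval of level zero balances the intervals at every fixed level. The choice $\beta=0$ gives the error of the uncorrected curve. The formula also shows that the explicit centre $\theta-\psi'''(\eta)/\{6n\psi''(\eta)\}$ achieves the same order as the exact median.

We have treated only continuous models with a single parameter. Lemma \ref{lemma:1} fails for lattice distributions, where $K$ has jumps of order $n^{-1/2}$. The extension to nuisance parameters proposed by De Blasi and Schweder would need a conditional version of the lemma, which we have not pursued.

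\appendix
\section*{Appendix}

\begin{proof}[Proof of Theorem \ref{theorem:2}]
Increasing affine changes of $t$ and $\eta$ leave $C$, $H^*$ and $U=(\mle-\theta)/\sigma_\theta$ unchanged. We may therefore assume that $\theta=0$, $\eta(0)=0$ and $\psi''(0)=1$. Then $\rho=\psi'''(0)$ and $U=\mle/\eps$, where $\eps=n^{-1/2}$. The variables $t(X_i)$ have moments of all orders. Their characteristic function tends to zero at infinity, by the Riemann--Lebesgue lemma applied to the density of $\mle$. Hence Lemma \ref{lemma:1} below applies and gives
\begin{equation}\label{eq:tails}
  D(m,h)=2\varphi(h)\{m-\rho\eps(h^2-1)/6\}+O(|m|^3+\eps^3).
\end{equation}

The function $D(m,0)=2K(m)-1$ is nondecreasing in $m$ and vanishes at the median $\beta$. By \eqref{eq:tails} it has opposite signs at the two points $-\rho\eps/6\pm M_0\eps^3$, for a large enough constant $M_0$ and all large $n$. Thus
\begin{equation}\label{eq:beta}
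  \beta=-\rho\eps/6+O(\eps^3).
\end{equation}

Differentiating $\psi'(\eta(y))=y$ gives $\eta'(0)=1$ and $\eta''(0)=-\rho$. So, uniformly on bounded sets,
\[
  \lambda(v):=\eta(\eps v)/\eps=v-\tfrac12\rho\eps v^2+\gamma\eps^2v^3+O(\eps^3),
\]
for a constant $\gamma$ whose value is not needed. By \eqref{eq:w}, $W(v)=2\int_\beta^v\{\lambda(s)-\lambda(\beta)\}\,ds$. Property (A) holds, since $\lambda$ is strictly increasing, $\lambda(v)\to v$ uniformly on bounded sets and $\beta\to0$.

For $|u|\le L$ and $n$ large, let $m$ and $h$ be as in Section \ref{section:2}; both are bounded by $L+1$. Identity \eqref{eq:second} says that the average of $\lambda$ over $[m-h,m+h]$ is $\lambda(\beta)$, and $\lambda(\beta)=\beta+O(\eps^3)$ because $\beta=O(\eps)$. By \eqref{eq:averages},
\[
  m-\tfrac12\rho\eps\,(m^2+h^2/3)+\gamma\eps^2m\,(m^2+h^2)=\beta+O(\eps^3).
\]
This shows first that $m=O(\eps)$. The terms containing $\eps m^2$ and $\eps^2m$ are therefore $O(\eps^3)$, and with \eqref{eq:beta} we are left with
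\[
  m=\beta+\rho\eps h^2/6+O(\eps^3)=\rho\eps(h^2-1)/6+O(\eps^3).
\]
Now \eqref{eq:tails} gives $D(m,h)=O(\eps^3)$, uniformly for $|u|\le L$, and \eqref{eq:first} gives \eqref{eq:thm2} for large $n$. The remaining $n$ are covered by enlarging $M$, since $|H^*-C|\le1$.
\end{proof}

\begin{lemma}\label{lemma:1}
Let $T_1,T_2,\dots$ be independent copies of $T$, where $\E T=0$, $\E T^2=1$, $\E T^3=\rho$ and $\E|T|^5<\infty$. Assume that the characteristic function $\chi$ of $T$ satisfies Cram\'er's condition $\limsup_{|\tau|\to\infty}|\chi(\tau)|<1$. Let $\eps=n^{-1/2}$, let $K$ be the distribution function of $U=\eps\sum_{i=1}^nT_i$, and define $D$ by \eqref{eq:D}. Then \eqref{eq:tails} holds uniformly in $m\in\RR$ and $h\ge0$.
\end{lemma}

\begin{proof}
Under these hypotheses the Edgeworth expansion \citep[Section XVI.4, Theorem 3]{Fel71} states that $K(x)=J(x,\eps)+O(\eps^3)$ uniformly in $x$, where
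\[
  J(x,e)=\Phi(x)-\varphi(x)\{e\rho(x^2-1)/6+e^2p(x)\}
\]
and $p$ is an odd polynomial that does not depend on $n$. Since $J(-x,-e)=1-J(x,e)$,
\[
  D(m,h)=J(h+m,\eps)-J(h-m,-\eps)+O(\eps^3).
\]
This is a central difference of $J$ about $(h,0)$, in which the Taylor terms of even order cancel. The third derivatives of $J$ are bounded on $\RR\times[-1,1]$. Hence the difference is $2m\,\partial_xJ(h,0)+2\eps\,\partial_eJ(h,0)+O(|m|^3+\eps^3)$, which is \eqref{eq:tails}.
\end{proof}

This completes the proof of Theorem \ref{theorem:2}. The two remarks below are not needed for it.

\medskip

\noindent\textit{Lemma \ref{lemma:1} without the Edgeworth expansion.}\quad
The classical Fourier method gives the lemma directly, and no term of order $\eps^2$ has to be identified. Let $\tilde D$ be defined like $D$, after adding to $U$ an independent uniform variable on $[-\eps^3,\eps^3]$, whose characteristic function is $\omega(\tau)=\sin(\eps^3\tau)/(\eps^3\tau)$. Since $\tilde D(m-\eps^3,h)\le D(m,h)\le\tilde D(m+\eps^3,h)$, it suffices to prove \eqref{eq:tails} for $\tilde D$. By the inversion formula of \citet{Gil51}, a variable $Y$ without atoms has distribution function $\frac12+\pi^{-1}\int_0^\infty\E\sin\{\tau(x-Y)\}\,d\tau/\tau$. Therefore
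\[
  \tilde D(m,h)=\frac2\pi\int_0^\infty\cos(h\tau)\,I(\tau)\,d\tau,\qquad
  I(\tau)=\frac{\omega(\tau)}{\tau}\,{\rm Im}\{\edr^{im\tau}\chi(-\eps\tau)^n\}.
\]
Near zero, $\log\chi(\tau)=-\tau^2/2-i\rho\tau^3/6+\kappa\tau^4+O(|\tau|^5)$ with $\kappa$ real. So, for a small constant $c>0$ and $0<\tau\le c/\eps$, the expression in braces is $\exp(-\tau^2/2+A+iB)$, with $A$ and $B$ real and
\[
  A=O(\eps^2\tau^4),\qquad |A|\le\tau^2/4,\qquad B=m\tau+\rho\eps\tau^3/6+O(\eps^3\tau^5).
\]
In this range $B=O(|m|\tau+\eps\tau^3)$ and $\omega(\tau)\edr^A=1+O\{\eps^2(1+\tau^4)\edr^{\tau^2/4}\}$. Together with $\sin B=B+O(|B|^3)$, these bounds give
\[
  I(\tau)=(m+\rho\eps\tau^2/6)\,\edr^{-\tau^2/2}+O\big\{(|m|+\eps)^3(1+\tau^8)\,\edr^{-\tau^2/4}\big\}.
\]
Cram\'er's condition implies $\delta:=\sup_{|\tau|\ge c}|\chi(\tau)|<1$. For $\tau>c/\eps$ we have $|I(\tau)|\le\delta^n/(\eps^3\tau^2)$, so that range contributes $O(n\delta^n)$. The integral of the leading term over the same range is $O\{(|m|+\eps)\eps^2\}$. Now \eqref{eq:tails} follows from
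\[
  \frac1\pi\int_0^\infty\cos(h\tau)\,\edr^{-\tau^2/2}d\tau=\varphi(h),\qquad
  \frac1\pi\int_0^\infty\tau^2\cos(h\tau)\,\edr^{-\tau^2/2}d\tau=(1-h^2)\varphi(h).
\]

\medskip

\noindent\textit{Uniformity in $\theta$.}\quad
In the preceding argument $c$ depends only on an upper bound for $\E|T|^5$, and the other constants only on that bound and on a lower bound for $1-\delta$. Let $\theta$ range over a compact subset of $\Theta$ and let $T$ be $t(X_1)$ standardized. Then $\E|T|^5$ is bounded, and the variance of $t(X_1)$ is bounded away from zero and infinity. By Scheff\'e's lemma the characteristic function of $t(X_1)$ is continuous in $\theta$ in the supremum norm, so $\delta$ is bounded away from one. The constants $\rho$ and $\gamma$ and the remainder in the expansion of $\lambda$ are uniformly controlled because $\eta(\cdot)$ is smooth. Hence \eqref{eq:thm2} holds with the same $M$ on the whole compact set.

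\end{document}
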